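# Approximate Inference with Few Fisher Zeros: Rational Quadrature and Matching Lower Bounds under Gap-ETH

Claude

*Autonomous unpublished manuscript*

## Abstract

Quadrature and interpolation methods approximate the partition function $Z(\theta)$ of a graphical model from $k$ moments of its potential, at a cost of $d^{O(k)}$ for $d$ parameters. We ask how small $k$ can be, and how far sampling can reduce the base $d$. Let $W$ count the distinct complex zeros of $z\mapsto Z(z\theta)$ in a fixed neighborhood of $[0,1]$, with a logarithmic weight for zeros close to $0$ or $1$. Given a bound on $W$, we show that $O(k)$ moments determine $\ln Z(\theta)$ up to $\varepsilon$, where $k=W+\ln(B/\varepsilon)$ and $B$ bounds the potential. For discrete models, high-temperature samples achieve this accuracy in time $(2+\Lambda)^{O(k)}\operatorname{poly}(d)$, where $\Lambda$ is the largest total interaction at a vertex. The positions of the zeros need not be known.

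Under the randomized Gap Exponential Time Hypothesis (Gap-ETH), this exponent is optimal even when there are no zeros. For models with external fields and growing cliques and state spaces, the running time $d^{O(\ln d)}$ of Barvinok's interpolation method cannot be improved to $d^{o(\ln d)}$. Under randomized ETH, zero-freeness does not imply polynomial time even for pairwise models with uniform base measure and growing state spaces.

## 1 INTRODUCTION

Maximum-likelihood (ML) estimation in an undirected graphical model requires the partition function, which is hard even to approximate. The stochastic quadrature of Piatkowski and Morik (2016, 2018) approaches this problem without assumptions on the graph. It replaces the exponential function by a polynomial of degree $k$, which reduces $Z(\theta)$ to $k$ moments of the potential. These are sums over up to $d^k$ index tuples, and they are estimated from independent samples. Each sample is cheap. However, the degree in the error bound grows almost linearly with $\|\theta\|_1$, and the number of samples can be exponential. Two questions remain. How large must $k$ be? And how much of the factor $d^k$ can sampling remove?

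Partial answers come from the complex zeros of $z\mapsto Z(z\theta)$, called Fisher zeros. If there are none near $[0,1]$, logarithmically many moments suffice, and inference takes quasi-polynomial time (Barvinok, 2016, 2024). This has been improved to polynomial time for bounded degree (Patel and Regts, 2017; Yao et al., 2022) and for mean-field spin glasses in the second-moment regime (Harbuzova et al., 2026). Yin and Zhang (2026) treat several models of unbounded degree by extrapolating high-temperature estimates across a zero-free region. One may therefore hope that zero-freeness always yields polynomial time.

Less is known when zeros are present. Eldar and Mehraban (2018) and Bencs et al. (2025) bound their number and then interpolate along narrow tubes that avoid them. The resulting degree bounds grow at least exponentially with the number of zeros.

We address both questions. Our results are as follows.

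- **Degree.** The number of moments needed is at most linear in a weighted count $W$ of the zeros, plus a logarithmic term (Theorem 2). This holds for all bounded potentials, discrete or continuous. The algorithm needs only an upper bound on $W$.
- **Sampling.** For discrete models, sampling replaces the base $d$ by $2+\Lambda$ (Theorem 3). Bounded $\Lambda$ and logarithmic $W$ thus give polynomial time on every graph. For bounded interactions, exponential hardness requires linearly many distinct zeros (Corollary 1).
- **Estimation.** The same bound holds for ML estimation over a convex set near which $W$ and $\Lambda$ are bounded (Theorem 4).
- **Optimality.** Under Gap-ETH, zero-free models with external fields and growing cliques and state spaces admit no algorithm of time $d^{o(\ln d)}$ (Theorem 5). So no sampling scheme removes the factor $d^k$ in general. We also prove weaker superpolynomial bounds for pairwise models. We know of no earlier superpolynomial lower bound under a promise of zero-freeness.

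The algorithm fits a rational function to the logarithmic derivative of $Z$. This idea is the Dlog-Padé heuristic of Baker (1961). Convergence of Padé approximants to meromorphic functions (Nuttall, 1970) and stable continuation with unknown poles (Miller, 1970) are classical subjects. What we add is a guarantee at a prescribed point, from noisy data, with degree linear in $W$.

The lower bounds use two familiar devices: grouping a formula into blocks of square-root size (cf. Aaronson et al., 2014), and routing constraints through a sparse network (Valiant and Brebner, 1981; Marx, 2010). Their new ingredient is a gadget that rewards satisfied constraints heavily while the whole model stays zero-free.

## 2 NOTATION AND BACKGROUND

**Graphical Models:** A discrete model has $n$ variables with finite state spaces $\mathcal X_v$ and a set $\mathcal C$ of cliques that includes all singletons. Each clique has a table $\theta_C:\mathcal X_C\to\mathbb R$, and the dimension is $d=\sum_C|\mathcal X_C|$. The model is *pairwise* if all cliques have size at most two. With the overcomplete statistic $\phi$, put

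$$H(x)=\langle\theta,\phi(x)\rangle=\sum_C\theta_C(x_C),\qquad Z(\theta)=\mathbb E_\nu\, e^{H},\qquad A(\theta)=\ln Z(\theta).$$

The base measure $\nu$ is a product probability measure and is part of the input. Uniform $\nu$ gives the usual sum over states, up to a known factor. Other choices represent external fields. We fix $B\ge1$ with $|H|\le B$, for instance $B=\max\{1,\|\theta\|_1\}$. The *local strength* is

$$\Lambda=\max_v\sum_{C\ni v}(|C|-1)\|\theta_C\|_\infty .$$

Our algorithms are charged for arithmetic operations and evaluations of elementary functions.

**Fisher Zeros:** Let $F(z)=Z(z\theta)$ and $u=F'/F$. For real $t$, the number $u(t)$ is the mean of $H$ in the model with parameter $t\theta$. The function $F$ is entire and positive on the real line, and $F(0)=1$.

Fix a bounded open set $U\subset\mathbb C$ that contains $[0,1]$. It may be arbitrarily thin. In Sections 2–4, constants may depend on $U$.

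**Definition 1 (Zero Count)** *Let $N$ be the number of distinct zeros of $F$ in $U$. The weighted zero count is*

$$W=\sum_{\zeta}\ln\Big(2+\frac1{|\zeta|}+\frac1{|1-\zeta|}\Big),$$

*where $\zeta$ runs over these $N$ zeros.*

We have $W=\Theta(N)$ when the zeros keep a constant distance from $0$ and $1$. In general, at most a logarithm is lost.

**Lemma 1 (Size of the Count)** *For real $t$, the disc $|z-t|\le r$ contains at most $eBr$ zeros, counted with multiplicity. Consequently, for $N\ge1$,*

$$N\ln2\le W\le2N\ln(2e+e^2B/N)=O(B).$$

**Proof.** We have $|F(z)|\le F(t)e^{B|z-t|}$. Jensen's formula on the circle of radius $er$ gives the first claim, and hence $N=O(B)$. The $j$-th closest zero to $t$ has distance at least $j/(eB)$. Using $N!\ge(N/e)^N$,

$$\sum_\zeta\ln\Big(2+\frac1{|\zeta-t|}\Big)\le\sum_{j=1}^N\ln\frac{2N+eB}{j}\le N\ln(2e+e^2B/N).$$

Add the cases $t=0$ and $t=1$. ■

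We also use Landau's lemma (Titchmarsh, 1986, §3.9). Suppose $f$ is holomorphic and $|f/f(0)|<e^M$ on $|z|\le r$, with $M>1$. Then, on $|z|\le r/4$, the function $f'/f$ differs by $O(M/r)$ from $\sum 1/(z-\zeta)$, where the sum runs over the zeros in $|\zeta|\le r/2$ with multiplicity. For $r=8$, this gives

$$u(z)=\sum_{|\zeta|\le4}\frac{m_\zeta}{z-\zeta}+O(B)\quad(|z|\le2),\qquad\sum_{|\zeta|\le4}m_\zeta\le4eB,\tag{1}$$

where $m_\zeta$ is the multiplicity of $\zeta$.

**Chebyshev Approximation:** Let $T_j$ be the Chebyshev polynomials shifted to $[0,1]$. They satisfy $|T_j|\le e^{rj}$ on the filled ellipse

$$E_r=\{\tfrac12+\tfrac14(w+w^{-1}):1\le|w|\le e^r\}.$$

We need two standard facts (Trefethen, 2013, Theorems 8.1 and 15.2).

- If $f$ is holomorphic and $|f|\le M$ on $E_r$, its $j$-th Chebyshev coefficient has modulus at most $2Me^{-rj}$.
- A polynomial of degree at most $j$ that is bounded by $1$ at the $j+1$ Chebyshev points of an interval is bounded by $1+\frac2\pi\ln(j+1)\le j+1$ on that interval.

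Fix $s\in(0,1/4]$ with $E_{4s}\subset U$. The set $E_{4s}$ lies in $|z|\le2$ and has diameter at most $2$. Fix also $r_0\in(0,1]$ such that the disc $|z|\le r_0$ lies in $E_s$.

**Lemma 2 (Propagation of Smallness)** *There is a constant $c>0$ such that the following holds for all $\rho,\delta\in(0,1]$. If $f$ is holomorphic with $|f|\le1$ on $E_{2s}$, and $|f|\le\delta$ on $[0,\rho]$, then $|f|\le\delta^{c/\ln(2/\rho)}$ on $E_s$.*

**Proof.** We use the two-constants theorem (Ransford, 1995) in the following form. Let $f$ be bounded by $1$ on a bounded convex domain, and by $\delta$ on a segment or disc inside it. Then $|f|\le\delta^{c'}$ on any given compact subset. The exponent $c'>0$ depends only on the three sets and is invariant under scaling.

Let $\rho'=\min\{\rho,r_0/4\}$. The theorem in the disc $|z|<2\rho'$ gives $|f|\le\delta^{c'}$ on $|z|\le\rho'$, with an absolute constant $c'$. Hadamard's three-circles theorem with radii $\rho',r_0/2,r_0$ extends this to $|z|\le r_0/2$. It multiplies the exponent by $\ln2/\ln(r_0/\rho')$, and $\ln(r_0/\rho')\le2\ln(2/\rho)$. A last application of the two-constants theorem leads from this fixed disc to $E_s$. ■

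## 3 RATIONAL STOCHASTIC QUADRATURE

Each zero of $F$, whatever its multiplicity, is a simple pole of $u$. A polynomial $Q$ of degree $N$ can cancel all of these poles, after which $Qu$ is close to a polynomial $P$. The condition $P\approx Qu$ is linear in $(P,Q)$, so we can search for both polynomials without locating the zeros.

Let $\varepsilon\in(0,1]$. Throughout, $k$ is an integer that exceeds a sufficiently large constant and satisfies

$$k\ge W+\ln(B/\varepsilon).\tag{2}$$

We observe $u$ only on an interval $[0,\rho]$, with $\rho\le1$. For a constant $C_0\ge3$ chosen below, put

$$D=\lceil C_0k\ln(2/\rho)\rceil,\qquad\eta=e^{-sD},\qquad t_i=\frac\rho2\Big(1+\cos\frac{i\pi}{2D}\Big)\quad(0\le i\le2D).$$

---

**Algorithm 1: Rational Quadrature**

**input** $k$, $\rho$, and estimates $\hat u_i$ of $u(t_i)$

**output** an estimate of $A(\theta)$

1. Find real polynomials $P=\sum_{j\le D}p_jT_j$ and $Q=\sum_{j\le2k}q_jT_j$ with
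$$|p_j|,|q_j|\le e^{3k-3sj},\qquad Q(1)=1,\qquad Q(0)\ge e^{-2k},\tag{3}$$
$$|P(t_i)-\hat u_iQ(t_i)|\le e^{4k}\eta\qquad(0\le i\le2D).\tag{4}$$
2. Let $\Gamma_\alpha$ be the two-segment path from $0$ through $\frac12+\frac{\mathrm i}2\tan\alpha$ to $1$. For each $\alpha=js/(80k)$ with $1\le j\le40k$, approximate $\operatorname{Re}\int_{\Gamma_\alpha}P/Q\,\mathrm dz$ by a Riemann sum with $e^{O(k)}$ points. Use the value $0$ if a division by zero occurs.
3. Return the median of these $40k$ values.

---

**Theorem 1 (Error Bound)** *Assume (2) and $|\hat u_i-u(t_i)|\le\eta$ for all $i$. Then Algorithm 1 returns $A(\theta)$ up to an additive error $\varepsilon$, using $(2/\rho)^{O(k)}$ operations.*

The proof uses only $|H|\le B$. It applies to any probability measure $\nu$ on any state space.

### 3.1 FITTING THE RATIONAL FUNCTION

Define

$$Q_*(z)=\prod_\zeta\frac{z-\zeta}{1-\zeta},\qquad G=Q_*u,$$

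where $\zeta$ runs over the distinct zeros of $F$ in $E_{4s}$. The function $G$ is holomorphic on $E_{4s}$. Let $P_*$ be its Chebyshev series, truncated at degree $D$.

**Lemma 3 (Feasibility)** *Under the assumptions of Theorem 1, the pair $(P_*,Q_*)$ satisfies (3) and (4).*

**Proof.** The zeros are non-real and come in conjugate pairs, so $Q_*$ is real and positive on the real line. Its degree is at most $N\le2k$, and $Q_*(1)=1$.

Let $w_\zeta$ be the contribution of $\zeta$ to $W$. The factor of $Q_*$ that belongs to $\zeta$ has modulus at most $2/|1-\zeta|\le e^{2w_\zeta}$ on $E_{4s}$. At $z=0$, its modulus is at least $|\zeta|/2\ge e^{-2w_\zeta}$. Hence

$$|Q_*|\le e^{2W}\ \text{ on }E_{4s},\qquad Q_*(0)\ge e^{-2W}.\tag{5}$$

Now let $z\in E_{3s}$ and multiply (1) by $Q_*(z)$. If $\zeta\in E_{4s}$, the pole cancels and $|Q_*(z)/(z-\zeta)|\le e^{2W}$. Every other zero has distance at least a positive constant from $z$. Therefore

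$$|G|=O(Be^{2W})\le e^{3k}/2\quad\text{on }E_{3s}.$$

The coefficient bounds in (3) follow for both $G$ and $Q_*$. Summing the tail of the series gives

$$|G-P_*|\le\sum_{j>D}e^{3k-sj}\le e^{4k}\eta/2\quad\text{on }E_{2s}.\tag{6}$$

Thus $|P_*(t_i)-\hat u_iQ_*(t_i)|\le e^{4k}\eta/2+e^{2k}\eta$, which proves (4). ■

The linear program can have many other solutions. All of them are accurate after denominators are cleared.

**Lemma 4 (Accuracy of Every Fit)** *Under the assumptions of Theorem 1, let $(P,Q)$ satisfy (3) and (4), and put $f=PQ_*-QG$. Then*

$$|f|\le2\exp(8k-csC_0k/2)\quad\text{on }E_s.$$

**Proof.** By the coefficient bounds, $P,Q,P_*,Q_*$ and $G$ all have modulus at most $e^{4k}$ on $E_{2s}$. So $|f|\le2e^{8k}$ there.

The polynomial $PQ_*-QP_*$ has degree at most $2D$. At $t_i$, it equals

$$(P-\hat u_iQ)Q_*-Q(P_*-\hat u_iQ_*),$$

which has modulus at most $2e^{8k}\eta$. The polynomial is therefore bounded by $2(2D+1)e^{8k}\eta$ on $[0,\rho]$. By (6), and since $D$ is large,

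$$|f|\le2e^{8k}\sqrt\eta\quad\text{on }[0,\rho].\tag{7}$$

Apply Lemma 2 to $f/(2e^{8k})$. ■

### 3.2 INTEGRATING AROUND UNKNOWN POLES

The error of the fit is

$$P/Q-u=f/(QQ_*).\tag{8}$$

The denominator may be tiny on parts of $[0,1]$, and $Q_*$ is unknown. This is why the algorithm leaves the real line and compares several paths.

**Lemma 5 (Most Paths Are Good)** *Let $Q$ satisfy (3), and put $C_1=4+140/s$. On more than half of the paths in Algorithm 1, $|QQ_*|\ge e^{-C_1k}$ holds everywhere.*

**Proof.** The polynomial $S=QQ_*$ has degree at most $4k$, with $S(0)\ge e^{-4k}$ and $S(1)=1$. Let $\xi$ be a root of $S$. Measuring its distance to the lines that contain the two segments of $\Gamma_\alpha$ gives

$$\frac{|z-\xi|}{|\xi|}\ge|\sin(\alpha-\arg\xi)|,\qquad\frac{|z-\xi|}{|1-\xi|}\ge|\sin(\alpha+\arg(\xi-1))|,$$

on the first and the second segment, respectively. Multiplying over the roots, we find at most $8k$ angles $\beta_l$, independent of $\alpha$, such that

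$$|S|\ge e^{-4k-\Psi(\alpha)}\ \text{ on }\Gamma_\alpha,\qquad\Psi(\alpha)=-\sum_l\ln|\sin(\alpha-\beta_l)|.$$

Since $\int_0^\pi-\ln\sin x\,\mathrm dx=\pi\ln2$, the mean of $\Psi$ on $[0,s/2]$ is at most $35k/s$. By Markov's inequality, the set where $\Psi\le140k/s$ fills at least three quarters of this interval.

The function $\Psi$ is convex between its singularities, so this set is a union of at most $8k+1$ closed intervals. It therefore contains at least $30k-(8k+1)>20k$ of the $40k$ grid points. ■

**Proof of Theorem 1.** Choose $C_0$ so large that Lemma 4 gives $|f|\le e^{-(C_1+2)k}$ on $E_s$. All paths lie in $E_s$, because $E_s$ is convex and $\tan(s/2)\le\sinh s$. They have length at most $2$.

Consider a path that satisfies the bound of Lemma 5. It contains no zero of $F$, so

$$\operatorname{Re}\int_{\Gamma_\alpha}u\,\mathrm dz=\ln|F(1)|-\ln|F(0)|=A(\theta).$$

On this path, (8) gives $|P/Q-u|\le e^{-2k}\le\varepsilon/4$. Moreover, $|Q|\ge e^{-(C_1+2)k}$ by (5), and $P',Q'$ are $O(e^{4k})$ by Cauchy's estimate. Thus $P/Q$ is $e^{O(k)}$-Lipschitz along the path, and $e^{O(k)}$ points make the error of the Riemann sum at most $\varepsilon/2$. More than half of the values are then within $\varepsilon$ of $A(\theta)$, and so is their median.

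Conditions (3) and (4) define a nonempty polytope with $O(D)$ variables and constraints. Even enumerating its vertices takes only $2^{O(D)}=(2/\rho)^{O(k)}$ operations. ■

### 3.3 COMPUTATIONAL COMPLEXITY

It remains to supply the data. We first use exact moments, which answers the question about the degree.

**Theorem 2 (Few Moments Suffice)** *Let $\nu$ be any probability measure, let $|H|\le B$, and let $k$ satisfy (2). Then $A(\theta)$ can be computed up to $\varepsilon$ from $k$ and the first $O(k)$ moments of $H$ under $\nu$, using $e^{O(k)}$ operations.*

**Proof.** Take $\rho=r_0/2$, so that $D=O(k)$. The first $D$ moments determine the first $D$ Taylor coefficients of $u$ at $0$. Replace (4) by the linear constraints

$$\big|[z^j](P-uQ)\big|\le e^{4k}\eta\,r_0^{-j}\qquad(0\le j<D),$$

where $[z^j]$ extracts a Taylor coefficient. The pair $(P_*,Q_*)$ is feasible by (6) and Cauchy's estimate.

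For any feasible pair, we have $f=(P-uQ)Q_*$. By (5), its $j$-th coefficient has modulus at most $(j+1)e^{6k}\eta r_0^{-j}$ when $j<D$. Every coefficient has modulus at most $2e^{8k}r_0^{-j}$. Hence, for $|z|\le r_0/2$,

$$|f(z)|\le4e^{6k}\eta+4e^{8k}2^{-D}\le2e^{8k}\sqrt\eta .$$

This is (7). The rest of the proof of Theorem 1 is unchanged. ■

Summing over index tuples now gives a deterministic algorithm of time $d^{O(k)}$ for discrete models. The same holds for bounded continuous statistics whose products can be integrated in polynomial time, as in Piatkowski and Morik (2018). Sampling replaces the base $d$ by the local strength.

**Theorem 3 (Complexity of Rational Stochastic Quadrature)** *Given a discrete model and an integer $k$ that satisfies (2), one can compute $A(\theta)$ up to $\varepsilon$, with probability at least $1-\delta$, in time*

$$(2+\Lambda)^{O(k)}\operatorname{poly}(d)\ln(2/\delta).$$

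*For pairwise models, there is a deterministic algorithm of time $(2+\Lambda)^{O(k)}\operatorname{poly}(d)$.*

**Proof.** Take $\rho=1/(2+2\Lambda)$, and consider the Gibbs sampler for $t\theta$ with $0\le t\le\rho$. Tilting a distribution by $e^h$ moves it by at most $\|h\|_\infty/2$ in total variation. So a change at vertex $v$ moves the conditional distribution at $v'$ by at most $t\sum_{C\ni v,v'}\|\theta_C\|_\infty$. The sum over $v'\ne v$ is at most $t\Lambda\le1/2$.

By path coupling (Bubley and Dyer, 1997), one step contracts the expected Hamming distance by the factor $1-1/(2n)$. After $O(n\ln(nB/\eta))$ steps, the bias in $H$ is at most $\eta/2$. At each $t_i$, average $H$ over $O(B^2\eta^{-2}\ln(D/\delta))$ independent runs. By Hoeffding's inequality, all averages are within $\eta$ of $u(t_i)$ with probability at least $1-\delta$. Since $B\le e^k$ and $1/\eta=(2+\Lambda)^{O(k)}$, Theorem 1 gives the first claim.

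For pairwise models, we use Theorem 3 of Yin and Zhang (2026). It approximates the partition function deterministically to relative error $\varepsilon'$ in time $\operatorname{poly}(d,1/\varepsilon')$, for arbitrary external fields. It applies in particular when all edge weights $A_e$ take values in $[0,1]$ and $\sum_{e\ni v}\|1-A_e\|_\infty\le1/100$ at every vertex.

Absorb the vertex tables into the fields, and take $A_e=\exp(t\theta_e-t\|\theta_e\|_\infty)$. With $\rho=1/(400+400\Lambda)$, the condition holds for $0\le t\le2\rho$. On the real line, $|(\ln F)''|\le B^2$. A difference quotient with step $h=\min\{\rho,\eta/B^2\}$, computed from values of $\ln F$ with error $h\eta/4$, therefore estimates $u(t_i)$ within $\eta$. ■

For $W=0$ and bounded $\Lambda$, this is essentially the extrapolation method of Yin and Zhang (2026). The new content is that each zero away from $0$ and $1$ multiplies the running time by only $(2+\Lambda)^{O(1)}$. Combining Theorem 3 with Lemma 1 gives a bound in terms of the plain count.

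**Corollary 1 (Hardness Requires Many Zeros)** *Consider discrete models with $\Lambda=O(1)$, $B=O(n)$ and $d=\operatorname{poly}(n)$. If $N\le\alpha n$ for a given $\alpha\in(0,1]$, then $A(\theta)$ can be approximated up to $\varepsilon$ in randomized time $e^{O(\alpha\ln(2/\alpha)n)}\operatorname{poly}(n/\varepsilon)$.*

So if such a class requires exponential time, it contains models with $\Omega(n)$ distinct zeros in any given neighborhood of $[0,1]$.

A count of zeros is often available when zero-freeness is not. Following Eldar and Mehraban (2018), a second-moment estimate suffices. The next result reaches beyond the uniqueness condition $(\Delta-1)\tanh\beta<1$, on graphs that need not be random.

**Corollary 2 (Spin Glasses)** *Fix $\Delta\ge3$ and $\beta>0$ with $(\Delta-1)\tanh^2\beta<1$. Consider the zero-field Ising model with couplings $\pm\beta$ on any graph of maximum degree $\Delta$ and girth $g$. For at least 99% of the sign patterns, $A(\theta)$ can be approximated up to $\varepsilon$ in time $\exp(O(ne^{-c'g}))\operatorname{poly}(n/\varepsilon)$, where $c'=c'(\Delta,\beta)>0$.*

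**Proof.** Choose $\tanh^2\beta<\lambda<1/(\Delta-1)$, and let $E$ be the edge set. Then $F(z)=\cosh(\beta z)^{|E|}Y(\tanh\beta z)$, where $Y(\tau)$ sums $\tau^{|S|}$ times the product of the signs in $S$ over all even subgraphs $S$.

For uniformly random signs, these products are orthonormal. Every even subgraph is an edge-disjoint union of cycles. Thus, for $|\tau|^2=\lambda$,

$$\ln\mathbb E|Y(\tau)|^2\le\sum_{\text{cycles }S}\lambda^{|S|}\le\sum_{j\ge g}n\Delta(\Delta-1)^{j-1}\lambda^j=O\big(n((\Delta-1)\lambda)^g\big).$$

Choose $U$ so thin that $\cosh\beta z\ne0$ on $U$, and $\tanh\beta z$ maps $U$ injectively into a centered disc of radius smaller than $\sqrt\lambda$. Since $Y(0)=1$, Jensen's formula and the concavity of the logarithm give $\mathbb EN=O(n((\Delta-1)\lambda)^g)$. Apply Markov's inequality, Lemma 1 and Theorem 3. ■

## 4 APPROXIMATE ML ESTIMATION

For data with empirical mean statistic $\tilde\mu$, the log-likelihood is $\ell(\theta)=\langle\theta,\tilde\mu\rangle-A(\theta)$. Its gradient is $\tilde\mu-\nabla A(\theta)$, and the entries of $\nabla A(\theta)$ are the clique marginals.

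### 4.1 MARGINAL INFERENCE

Each $\phi_i$ is an indicator, so $0\le\partial_i^2A\le1/4$. Compute $A(\theta)$ and $A(\theta+he_i)$ up to $h^2/4$. Their difference quotient approximates the $i$-th marginal with error at most $h/8+h/2\le h$. Marginal inference thus takes two calls to Theorem 3, provided that the bound on $W$ holds at both parameters.

### 4.2 PARAMETER ESTIMATION

**Theorem 4 (Approximate ML Estimate)** *Let $\Theta$ be a compact convex subset of the $l_1$-ball of radius $B\ge1$, with polynomial-time Euclidean projection. Suppose that given numbers $W$ and $\Lambda$ bound the weighted zero count and the local strength of every parameter within $l_1$-distance $\varepsilon$ of $\Theta$. For every fully observed data set, one can find $\hat\theta\in\Theta$ with $\ell(\hat\theta)\ge\max_\Theta\ell-\varepsilon$, with probability at least $2/3$, in time*

$$(2+\Lambda)^{O(W+\ln(2B/\varepsilon))}\operatorname{poly}(d).$$

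**Proof.** Run $T$ steps of projected gradient ascent. Compute the gradient estimates $g_t$ as in Section 4.1, with $h=\varepsilon/(4B)$ and total failure probability at most $1/3$. For a maximizer $\theta^*$, concavity gives

$$\ell(\theta^*)-\ell(\theta_t)\le\langle g_t,\theta^*-\theta_t\rangle+2Bh.$$

We have $\|g_t\|_2\le2\sqrt d$, and $\Theta$ has diameter at most $2B$. With step size $B/\sqrt{dT}$, the standard regret bound (Zinkevich, 2003) bounds the average of the inner products by $4B\sqrt{d/T}$. Take $T=\lceil64B^2d/\varepsilon^2\rceil$ and return the average iterate. ■

## 5 LOWER BOUNDS

We use two standard hypotheses about 3-CNF formulas with $M$ clauses, and hence at most $3M$ variables. Both refer to randomized algorithms.

- **ETH:** for some $c>0$, satisfiability cannot be decided in time $2^{cM}$ (Impagliazzo et al., 2001).
- **Gap-ETH:** for some $c>0$ and $\gamma\in(0,1)$, time $2^{cM}$ does not suffice to distinguish satisfiable formulas from *far* formulas, in which every assignment violates at least $\gamma M$ clauses (Dinur, 2016; Manurangsi and Raghavendra, 2017). We may assume that every variable occurs $O(1)$ times (Papadimitriou and Yannakakis, 1991).

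The exponential dependence on $W$ is easily seen to be necessary. Give each satisfied clause the potential $4/\gamma$, and let $\nu$ be uniform. Satisfiable formulas have $A\ge4M/\gamma-3M$, while far formulas have $A\le4M/\gamma-4M$. Here $\Lambda=O(1)$, and $W=O(M)$ by Lemma 1. So Gap-ETH excludes time $e^{o(W)}\operatorname{poly}(d)$.

The main result of this section concerns the opposite case, $W=0$.

**Theorem 5 (Hardness Without Zeros)** *Fix an integer $R\ge2$. Consider discrete models with $\|\theta\|_\infty\le1$, specified by rationals of $\operatorname{poly}(d)$ bits, under the promise that $F(z)\ne0$ for $|z|\le R$. The task is to approximate $A(\theta)$ up to an additive error $1$, with probability at least $2/3$.*

*(a) Under Gap-ETH, this cannot be done in time $d^{o(\ln d)}$.*

*(b) Under Gap-ETH, it cannot be done in time $d^{o(\ln d/\ln\ln d)}$ for pairwise models.*

*(c) Under ETH, it cannot be done in polynomial time for pairwise models with uniform base measure.*

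State spaces grow with $d$ in all three parts, and (a) and (b) use non-uniform $\nu$. Barvinok's method solves the task in time $d^{O(\ln d)}$, so (a) is tight. These models also have $\Lambda\le d^2$ and $k=O(\ln d)$, for $U$ inside the disc. Hence the exponent $O(k)$ in Theorem 3 cannot be replaced by $o(k)$, even when $W=0$.

Below, constants may depend on $R$ and on the constants in Gap-ETH.

### 5.1 REWARDING CONSTRAINTS WITHOUT CREATING ZEROS

An ordinary potential that rewards a constraint by a factor $K$ contributes $K^z$, which grows to $K^R$ in the disc. We construct a reward that equals $1$ at $z=0$ and $K$ at $z=1$, and stays $O(K)$ on the whole disc.

A *constraint system* consists of a vector $w$ of independent finite random variables and $\{0,1\}$-valued functions $c_1(w),\dots,c_m(w)$. Each $c_j$ is given as a sum of products of five $\{0,1\}$-valued functions, called *tests*. Shorter products are padded with the constant $1$. For an integer $L\ge2$, put

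$$a=\frac1{6R},\qquad K=1+(L-1)\tanh^{12}a,\qquad\sigma=\mathbb E\,K^{\sum_jc_j(w)}-1,\qquad\kappa=\tfrac12(2R)^{-12m}.$$

**Lemma 6 (Reward Gadget)** *From a constraint system, one can construct a model with $\|\theta\|_\infty\le1$ and an integer $J$ such that*

$$A(\theta)=6J\ln\cosh a+\ln(1+\sigma).$$

*If $\sigma\le\kappa$, then $F$ has no zeros in $|z|\le R$. The dimension is polynomial in $L$ and in the size of the system, with tests given as tables. The model is pairwise if every test reads at most one variable. If $w$ is uniform, the base measure can be made uniform at the cost of a factor $2^L$ in the dimension.*

**Proof.** For each $j$, add a variable $y_j\in\{0,\dots,L\}$ with base probabilities

$$\nu(y)=\binom Ly\frac{(2y-L)^2}{L\,2^L}.$$

This is the number of positive entries of a vector $e\in\{\pm1\}^L$ whose density with respect to the uniform distribution is $(\sum_ie_i)^2/L=1+\frac2L\sum_{i<i'}e_ie_{i'}$. Expanding $\prod_i(1+e_ix)$ gives

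$$\mathbb E\,(1+x)^{y_j}(1-x)^{L-y_j}=1+(L-1)x^2.\tag{9}$$

For each $j$, each product $f_1\cdots f_5$ in $c_j$, and each $1\le i\le L$, add a *mediator* variable. Let $J$ be their total number. Define $f_6=1$ if $i\le y_j$, and $f_6=-1$ otherwise. The state of the mediator is a uniform pair $(\psi,\psi')\in\{\pm1\}^6\times\{\pm1\}^6$, subject to $\psi_1\cdots\psi_6=1$. It takes part in six potentials,

$$a\big(f_h\psi_h+(1-f_h^2)\psi'_h\big),\qquad h=1,\dots,6.$$

Each of them couples the mediator to the arguments of one $f_h$ and takes only the values $\pm a$. There are no other potentials. Merging potentials on the same clique leaves $\|\theta\|_\infty\le6a\le1$.

Let $|z|\le R$ and $\tau=\tanh az$. We have $e^{\pm az}=\cosh(az)(1\pm\tau)$, and every nonempty proper subproduct of the $\psi_h$ has mean zero. Averaging over one mediator therefore gives

$$\cosh(az)^6\,(1+\tau^6f_1\cdots f_6).$$

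At most one product in $c_j$ is nonzero. Apart from the powers of $\cosh$, the mediators of $c_j$ thus contribute $(1+\tau^6)^{y_j}(1-\tau^6)^{L-y_j}$ if $c_j(w)=1$, and $1$ otherwise. By (9),

$$F(z)=\cosh(az)^{6J}\,Y(\tau),\qquad Y(\tau)=\mathbb E\prod_{j=1}^m\big(1+(L-1)\tau^{12}c_j(w)\big).$$

Setting $z=1$ gives the formula for $A(\theta)$.

Since $|az|\le1/6$, we have $\cosh az\ne0$ and $|\tau|\le\tan(aR)\le2R\tanh a$. The polynomial $Y-1$ has nonnegative coefficients and degree at most $12m$. Hence

$$|Y(\tau)-1|\le(2R)^{12m}\sigma,$$

which is at most $1/2$ when $\sigma\le\kappa$. Finally, $y_j$ can be realized as a function of a uniform variable with $L2^L$ states. ■

The threshold $\kappa$ does not depend on $K$. Each constraint therefore costs only a constant factor in accuracy, however many clauses it checks.

### 5.2 DETECTING THE SIGNAL

To bring $\sigma$ below $\kappa$, let $w$ contain $g\le m$ *control bits*, each equal to $1$ with probability $p$. Every $c_j$ will be a product of one or more control bits and a function of the other variables. We write $\sigma(p)$ for the resulting value and put $\xi=2^{-m}\kappa$.

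**Lemma 7 (Detection)** *Let $p_1\le p_0\le1$ be powers of two with $\sigma(p_1)\le\kappa$. An algorithm for the task in Theorem 5 can distinguish $\sigma(p_0)\ge\xi$ from $\sigma(p_0)\le\xi/16$. It is called on $1+\log_2(p_0/p_1)$ models, each consisting of $2^{O(m)}$ copies of a model from Lemma 6.*

**Proof.** Expanding $\prod_j(1+(K-1)c_j)$ shows that $\sigma(p)$ is a polynomial in $p$ with nonnegative coefficients and degree at most $g$. So $\sigma$ is nondecreasing, and $\sigma(p/2)\ge2^{-m}\sigma(p)$.

For each $p=p_0,p_0/2,\dots,p_1$, take $T=\lceil8/\xi\rceil$ disjoint copies of the model. Call the algorithm, stop it at its time bound, and subtract $6JT\ln\cosh a$. When the promise holds, this estimates $T\ln(1+\sigma(p))$ within $1$. Repetition and medians make all such estimates correct with high probability. Accept if some estimate exceeds $3$.

If $\sigma(p_0)\le\xi/16$, every call satisfies the promise and every true value is below $1$, so we reject. If $\sigma(p_0)\ge\xi$, consider the largest listed $p$ with $\sigma(p)\le\kappa$. It has $\sigma(p)\ge\xi$. This call satisfies the promise and its true value exceeds $6$, so we accept. ■

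### 5.3 PROOF OF THEOREM 5

We assume throughout that $M$ is large.

**Common setup for (a) and (b).** We will construct uniform variables with joint state space $\Omega$, a word size $\omega$, and $m$ conditions on $\Omega$. Choose the least $L$ with $K\ge2^{10\omega/\gamma}$, so that $L=2^{O(\omega)}$. Let $v(x)$ be the number of conditions that $x\in\Omega$ violates, and put

$$\Phi=\sum_{x\in\Omega}K^{-v(x)},\qquad Y_*=K^m/|\Omega|.$$

The constructions will ensure

$$Y_*\ge2,\qquad\Phi\ge1\ \text{ for satisfiable formulas},\qquad\Phi\le2^{-5M}\ \text{ for far formulas}.\tag{10}$$

Let $c_j$ be the indicator of the $j$-th condition, multiplied by one common control bit. Then $\sigma(p)=p(Y_*\Phi-1)$. Choose a power of two $p_0$ with $2\xi\le p_0Y_*\le8\xi$. By (10), $\sigma(p_0)\ge\xi$ for satisfiable formulas and $\sigma(p_0)\le\xi/16$ for far ones.

Any power of two $p_1\le\min\{p_0,\kappa K^{-m}\}$ satisfies $\sigma(p_1)\le\kappa$. So Lemma 7 decides the gap problem with $\operatorname{poly}(M)$ calls. In both constructions, the models have dimension $d=2^{O(m+\omega)}$.

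**(a)** Let $\Omega$ be the set of assignments of the formula, and let $m=\omega=\lceil\sqrt M\rceil$. Split the clauses into $m$ groups of size at most $\omega$. The $j$-th condition says that group $j$ is satisfied. It is a single test on at most $3\omega$ bits.

In a far formula, every assignment violates at least $\gamma M/\omega$ groups. Hence $\Phi\le2^{3M}K^{-\gamma M/\omega}\le2^{-7M}$. The other claims in (10) are immediate. Since $\ln d=O(\sqrt M)$, time $d^{o(\ln d)}$ would be $2^{o(M)}$.

**(b)** We route the occurrences of variables to their clauses through a butterfly network. Choose $t=2^h=\Theta(\sqrt{M/\ln M})$. The nodes are pairs of a level $0\le i\le h$ and a column in $\{0,1\}^h$. Distribute the variables evenly among the columns. Each column then holds at most $\omega/2$ occurrences, for some $\omega=\Theta(M/t)$. Assign each clause to an independent uniform column.

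At level $i$, an occurrence visits the column whose first $i$ bits come from its clause and whose other bits come from its variable. A node at level $i$ can be reached from $2^i$ source columns, and each of their occurrences visits it with probability $2^{-i}$. Its expected load is thus at most $\omega/2$. Clauses contribute independently, and each contributes at most three. By a Chernoff bound, all loads are at most $\omega$ except with probability $(h+1)te^{-\omega/18}=o(1)$.

Introduce one uniform variable per node. At level $0$, it assigns values to the formula variables of its column. At higher levels, it holds one bit for each visiting occurrence. Each of the $m=ht$ nodes above level $0$ has one condition: its bits agree with those of its two predecessors. At level $h$, the condition also requires that the bits satisfy the clauses of the column. Listing the satisfying triples of states writes each condition as a sum of at most $2^{3\omega}$ products of single-variable tests. The model is therefore pairwise.

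We have $|\Omega|\le2^{3M+\omega m}$ and $\omega m\ge M$, so $Y_*\ge2$. A satisfying assignment gives $\Phi\ge1$.

Now let the formula be far, and suppose that $x$ violates exactly the conditions in a set $S$. The assignment at level $0$ satisfies every clause whose occurrences avoid $S$. Hence $|S|\ge\gamma M/\omega$. Moreover, $x$ is determined by its values at level $0$ and on $S$, which leaves at most $2^{3M+\omega|S|}$ possibilities. Since $m\le M$,

$$\Phi\le2^m\,2^{3M}\,(2^\omega/K)^{\gamma M/\omega}\le2^{-5M}.$$

This proves (10). Here $\ln d=O(\sqrt{M\ln M})$, so time $d^{o(\ln d/\ln\ln d)}$ would be $2^{o(M)}$.

**(c)** A control bit is the indicator of one state of a uniform variable with $1/p$ states. To keep all state spaces small, we use several control bits and a constant $L$.

Fix a large integer $t$, and let $M$ be large in terms of $t$. Put $g=t^4$ and $r=\lceil8M/t^{16}\rceil$. Choose the least $L$ with $K\ge2^{t^8}$. In this part, the constants in $O(\cdot)$ do not depend on $t$.

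Split the formula variables into $t$ blocks of nearly equal size, and treat each block as one uniform variable. Each of the $t^3$ ordered triples of blocks defines a condition: all clauses inside these blocks are satisfied. For each condition and each ordered pair of the $g$ control bits, include their product $r$ times as a constraint. Then $m=t^3g^2r=O(M/t^5)$. As in (b), all tests can be taken to read a single variable.

Choose a power of two $p_0$ between $2^{(3M+1)/g}K^{-m/g}$ and four times this number. If the formula is satisfiable, then

$$\sigma(p_0)\ge p_0^g\,2^{-3M}K^m-1\ge1.$$

If it is unsatisfiable, every assignment violates some condition. When $j$ control bits equal $1$, the number of satisfied constraints is then at most $rj^2(t^3-1)\le j(m/g-rg)$. Since $K^{rg}\ge2^{8M/g}$,

$$\sigma(p_0)\le\big(1+p_0K^{m/g-rg}\big)^g-1\le2g\,2^{-4M/t^4}.$$

For large $t$, this is at most $\xi/16$, because $\xi=2^{-O(M/t^5)}$.

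For every formula, the same count gives $\sigma(p)\le(1+pK^{m/g})^g-1$. As $K^{m/g}=2^{O(M/t)}$, we can take $p_1=2^{-O(M/t)}$. All models in Lemma 7 are then pairwise, have uniform base measure, and have dimension $2^{O(M/t)}$. A polynomial-time algorithm would decide satisfiability in time $2^{O(M/t)}$ for every large $t$, contradicting ETH. ■

## 6 CONCLUSION

We bounded the degree needed for quadrature-based inference by $O(k)$, where $k=W+\ln(B/\varepsilon)$ and $W$ is a weighted count of Fisher zeros. For discrete models, sampling reduces the cost from $d^{O(k)}$ to $(2+\Lambda)^{O(k)}\operatorname{poly}(d)$ on every graph. Under Gap-ETH, this exponent is optimal in the worst case, both for bounded $\Lambda$ and in the absence of zeros.

The results have three limitations. The algorithm requires a bound on $W$ and does not certify it. It estimates partition functions, but does not sample from the target model. Finally, our zero-free hard instances use growing state spaces. We leave open whether zero-freeness alone gives polynomial time for binary pairwise models of unbounded local strength.
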